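\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}

\title{A Short Proof of the Sharp Thresholds for\\ Information Cascades Under Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players guess a binary state in turn, each seeing a private signal and all earlier guesses. Player $t$ simply reveals her signal with probability $p_t$, but the others believe that this probability is $q_t$. Huleihel and Shayevitz found the polynomial learning rate as a function of the mismatch factor $\rho$, and showed that it is positive only between two thresholds. We give a short proof of their theorem. One Lyapunov function bounds the error probability from above. One change of measure, together with the strong law of large numbers, bounds it from below in every regime. The original proof treats $q_t=\rho p_t$, and ours needs this relation only asymptotically in $\ell_1$. The original statement has a still weaker hypothesis, on the ratio of partial sums. We prove that version up to the lower threshold and show that it is false above it.
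\end{abstract}

\section{Introduction}

A diner picks the busier of two restaurants, and an investor buys the stock that others have just bought. Such imitation can be entirely rational, and yet it can lock a whole population into a mistake. This is the phenomenon of \emph{information cascades} \cite{Ban,BHW}.

The standard illustration \cite{AH} uses an urn in which one of two colors is in the majority. Players take turns sampling a marble in private and guessing the majority color in public. Once one color leads by two guesses, the public evidence outweighs any single sample. Every later player repeats that color, so two unlucky draws are enough to mislead everyone.

Peres, R\'acz, Sly and Stuhl \cite{PRSS} showed that a few \emph{revealers}, who announce their own draw whatever the history, repair this failure. If player $t$ is a revealer with probability $p_t=C/t$ for a suitable $C$, the error probability has the optimal order $1/t$. Huleihel and Shayevitz \cite{HS} asked what happens when the players misjudge these probabilities by a factor $\rho$. Their main result \cite[Theorem 3]{HS} gives the exact polynomial learning rate, which is positive precisely when $\rho$ lies in an explicit interval $(\rho_0,\rho_1)$.

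\medskip
\noindent\textbf{Main Contributions.} We give a short, self-contained proof of this result. It rests on two simplifications.

To bound the error from above, \cite{PRSS,HS} factor the likelihood ratio along the random set of times spent in a correct cascade. They need two auxiliary estimates on one factor, a joint moment bound, and a union bound over level sets. We instead apply Markov's inequality to a single function of the current state, the minimum of two powers of the likelihood ratio.

To bound the error from below, \cite{HS} treats four ranges of $\rho$ separately, using optional stopping, martingale tail inequalities, and changes of measure that cancel the drift exactly. We change the measure slightly \emph{past} zero drift. The strong law of large numbers then controls the whole path, for every $\rho$, including the thresholds.

The hypothesis of the theorem needs a correction. It is printed as $\limsup_t\sum_{i\le t}q_i/\sum_{i\le t}p_i=\rho$, whereas the proof in \cite[Sec.~4.2]{HS} uses $q_t=\rho p_t$ term by term. We prove the entire conclusion under a condition weaker than the one used there. We also show that the printed version is true for $\rho\le\rho_0$ and false for every $\rho>\rho_0$. Throughout, we keep the assumption $q_t\to0$ made in that proof.

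\medskip
\noindent\textbf{Related work.} The only earlier proofs we know are those of \cite{HS} and, for $\rho=1$, of \cite{PRSS}, and we owe several ingredients to them. The random walk description, the one-step moment calculation, the use of different exponents in the two cascades, the tilting of the dissent probabilities and the Poisson interpretation of the rate all appear in \cite{PRSS}. The two ways in which learning fails under mismatch are identified in \cite{HS}. Earlier, Bohren \cite{Boh} found the same trichotomy of fragile beliefs, learning and entrenched errors when a fixed fraction of the agents is uninformed. Frick, Iijima and Ishii \cite{FII} use powers of posterior ratios as supermartingales in general misspecified models. Taking a minimum of supersolutions is a classical device of potential theory, and tilting followed by a law of large numbers is the usual route to the lower bound in Cram\'er's theorem \cite[Sec.~2.2]{DZ}. Our proofs use no result from the social learning literature.

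\section{Problem Setup}

Fix $\gamma>1$, and put
\[
a\triangleq\frac{\gamma}{1+\gamma},\qquad b\triangleq\frac1{1+\gamma}.
\]
The state $\theta$ is uniform on $\{1,2\}$. Given $\theta$, the signals $X_1,X_2,\ldots\in\{1,2\}$ are independent, and each equals $\theta$ with probability $a$. Player $t$ sees $X_t$ and the earlier guesses $Z_1,\ldots,Z_{t-1}$. With probability $p_t$, independently of everything else, she is a revealer and announces $Z_t=X_t$. Otherwise she is rational and announces her maximum a posteriori (MAP) estimate of $\theta$, breaking ties in favor of $X_t$. Types are not observed.

Rational players compute their posteriors in the model where $\calP=\{p_t\}$ is replaced by $\calQ=\{q_t\}$. We always assume that $q_t\to0$, and that $q_t>0$, so that no history is believed impossible. Write $\calP_t=(p_1,\ldots,p_t)$ and $\calQ_t=(q_1,\ldots,q_t)$, let $\|\cdot\|$ be the $\ell_1$-norm, and set $M_t\triangleq\|\calP_t\|$. The error probability and the \emph{learning rate} are
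\[
\mathsf P_{e,t}\triangleq\pr(Z_t\ne\theta),\qquad
\sE(\calP,\calQ)\triangleq\liminf_{t\to\infty}-\frac{\log \mathsf P_{e,t}}{\log t}.
\]

The reference sequence $\calP^\star$ is $p_t^\star\triangleq\min\{1,C^\star/t\}$, where
\[
C^\star\triangleq(1+\gamma)\kappa(\gamma),\qquad
\kappa(\gamma)\triangleq\left[1+\frac{\gamma-1}{\log\gamma}\left(\log\frac{\gamma-1}{\log\gamma}-1\right)\right]^{-1}.
\]
In the matched case, the sequences $\min\{1,(1+\varepsilon)C^\star/t\}$ approach the optimal error as $\varepsilon\downarrow0$ \cite[Theorem 1.1]{PRSS}. The formulas of \cite[Theorem 3]{HS} are computed with $\varepsilon=0$. Theorem~\ref{thm:general} below covers every $\varepsilon$.

\section{Main Results}

We say that $\calQ$ has \emph{mismatch factor} $\rho\ge0$ relative to $\calP$ if
\begin{equation}\label{eq:mismatch}
\|\calQ_t-\rho\calP_t\|=o(M_t).
\end{equation}
When $M_t\to\infty$, this holds if $q_t=\rho p_t$ for large $t$, and more generally if $q_t/p_t\to\rho$. Following \cite{HS}, let
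\[
\rho_0\triangleq\frac{\log\gamma}{\gamma-1},\qquad \rho_1\triangleq\gamma\rho_0,\qquad
\delta(\gamma,\rho)\triangleq\frac{\gamma\log\gamma-\rho(\gamma-1)\left[1+\log\frac{\gamma\log\gamma}{\rho(\gamma-1)}\right]}{(1+\gamma)\log\gamma}.
\]

\begin{theorem}[Multiplicative mismatch]\label{thm:main}
Let $\calQ$ have mismatch factor $\rho$ relative to $\calP^\star$. Then
\[
\sE(\calP^\star,\calQ)=
\begin{cases}
0,&\rho\le\rho_0\text{ or }\rho\ge\rho_1,\\[2pt]
(1+\gamma)\kappa(\gamma)\left[\delta(\gamma,\rho)-\frac{\gamma-1}{\gamma+1}(1-\rho)\right],&\rho_0\le\rho\le1,\\[2pt]
(1+\gamma)\kappa(\gamma)\,\delta(\gamma,\rho),&1\le\rho\le\rho_1.
\end{cases}
\]
\end{theorem}

The special form of $\calP^\star$ plays no role in the argument, so we prove a more general statement. Define
\[
c\triangleq\rho\,\frac{a-b}{\log\gamma},\qquad I_r(x)\triangleq x\log\frac xr-x+r,\qquad
\Lambda\triangleq\begin{cases}\min\{I_a(c),I_b(c)\},&b<c<a,\\0,&\text{otherwise.}\end{cases}
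\]

\begin{theorem}[General revealing probabilities]\label{thm:general}
Suppose that $p_t\to0$ and $M_t\to\infty$. If \eqref{eq:mismatch} holds, then
\begin{equation}\label{eq:general}
\mathsf P_{e,t}=bp_t+e^{-(\Lambda+o(1))M_t}.
\end{equation}
The inequality ``$\ge$'' in \eqref{eq:general} requires only $\|\calQ_t\|/M_t\to\rho$.
\end{theorem}

To interpret $\Lambda$, measure time by $M_t$ and evidence in units of one signal. A cascade then gains strength at speed $c$ and loses one unit at each dissent. Dissents arrive at rate $a$ in a wrong cascade and at rate $b$ in a correct one, and $I_r(c)$ is the cost of making a Poisson process of rate $r$ run at rate $c$. So $I_a(c)$ is the cost of sustaining a wrong cascade, and $I_b(c)$ is the cost of wearing down a correct one.

The last result settles what happens under the hypothesis printed in \cite{HS}. It is not needed for Theorems~\ref{thm:main} and~\ref{thm:general}.

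\begin{theorem}[Ratios of partial sums]\label{thm:sums}
Let $\calP=\calP^\star$.
\begin{enumerate}
\item[(a)] If $\liminf_t\|\calQ_t\|/M_t\le\rho_0$, then $\sE(\calP^\star,\calQ)=0$.
\item[(b)] For every $\rho>0$, some $\calQ$ has $\|\calQ_t\|/M_t\to\rho$ and $\sE(\calP^\star,\calQ)=0$.
\item[(c)] For every $\rho>1$, some $\calQ$ has $\limsup_t\|\calQ_t\|/M_t=\rho$ and $\sE(\calP^\star,\calQ)>0$.
\end{enumerate}
\end{theorem}

Thus, if \eqref{eq:mismatch} is weakened to $\limsup_t\|\calQ_t\|/M_t=\rho$, Theorem~\ref{thm:main} remains true for $\rho\le\rho_0$ by (a). It fails for $\rho_0<\rho<\rho_1$ by (b), and for $\rho\ge\rho_1$ by (c). If the ratio is assumed to converge, both zero-rate regimes hold by Theorem~\ref{thm:general}, but the positive rates still fail by (b).

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

If $p_t\sim C/t$ with $C>0$, Theorem~\ref{thm:general} gives $\sE(\calP,\calQ)=\min\{1,C\Lambda\}$. (This is also the formula of \cite[Theorem 5]{HS}.) Substituting the definition of $c$, we find
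\[
c=\frac{b\rho}{\rho_0}=\frac{a\rho}{\rho_1},\qquad I_a(c)=\delta(\gamma,\rho),\qquad I_b(c)=I_a(c)-\frac{\gamma-1}{\gamma+1}(1-\rho).
\]
As $\rho$ runs from $\rho_0$ to $\rho_1$, the speed $c$ runs from $b$ to $a$. Meanwhile $I_b(c)$ increases from $0$ and $I_a(c)$ decreases to $0$. They cross at $\rho=1$, where both equal $b/\kappa(\gamma)=1/C^\star$. Hence $C^\star\Lambda\le1$ and $\sE(\calP^\star,\calQ)=C^\star\Lambda$, which is the stated formula. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

By symmetry we condition on $\theta=1$ from now on. Let $S_t$ be the base-$\gamma$ logarithm of the likelihood ratio, of state $1$ against state $2$, that the players assign to $Z_1,\ldots,Z_t$. In particular $S_0=0$. A private signal is worth $\pm1$ on this scale. So a rational player announces $1$ if $S_{t-1}>1$ (a correct cascade), announces $2$ if $S_{t-1}<-1$ (a wrong cascade), and announces $X_t$ otherwise.

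The players believe that a dissent from a cascade has probability $bq_t$ if the cascade is correct and $aq_t$ if it is wrong. A dissent therefore weakens the cascade by $1$, and an agreement strengthens it by
\begin{equation}\label{eq:d}
d_t\triangleq\log_\gamma\frac{1-bq_t}{1-aq_t}=\frac{a-b}{\log\gamma}\,q_t+O(q_t^2),\qquad 0<d_t\le1.
\end{equation}
Thus $S_t$ is a Markov chain with the following steps:
\begin{equation}\label{eq:chain}
S_t-S_{t-1}=
\begin{cases}
-1\text{ with probability }bp_t,\text{ otherwise }+d_t,&S_{t-1}>1,\\
-1\text{ with probability }b,\text{ otherwise }+1,&|S_{t-1}|\le1,\\
+1\text{ with probability }ap_t,\text{ otherwise }-d_t,&S_{t-1}<-1.
\end{cases}
\end{equation}
Put $\pi_t\triangleq\pr(S_t\le1)$. A rational player never errs when $S_{t-1}>1$, and otherwise errs with probability at least $b$. Hence
\begin{equation}\label{eq:error}
bp_t+b(1-p_t)\pi_{t-1}\le\mathsf P_{e,t}\le bp_t+\pi_{t-1},
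\end{equation}
and it remains to show that $\pi_t=e^{-(\Lambda+o(1))M_t}$. As in \cite{HS}, the headings below refer to bounds on the learning rate.

\subsubsection{Lower Bound: $\rho_0<\rho<\rho_1$}\label{sec:lower}

The bound $\pi_t\le e^{-(\Lambda+o(1))M_t}$ is trivial when $\Lambda=0$, so assume $b<c<a$. Set
\[
\lambda\triangleq\log\frac cb,\qquad \mu\triangleq\min\left\{\lambda,\log\frac ac\right\},\qquad
V(s)\triangleq\min\{e^{-\lambda s},e^{-\mu s}\}.
\]
Here $0<\mu\le\lambda<\log\gamma$. For every real $y$, the ratio $V(s+y)/V(s)$ is at most $e^{-\lambda y}$ if $s\ge0$, and at most $e^{-\mu y}$ if $s\le0$. So steps that cross the origin need no special treatment.

Let $h_t\triangleq|q_t-\rho p_t|+p_t^2$, so that $d_t=cp_t+O(h_t)$ by \eqref{eq:d}. By \eqref{eq:chain}, the ratio $\bE[V(S_t)\mid S_{t-1}=s]/V(s)$ is at most
\begin{align}
bp_te^{\lambda}+(1-bp_t)e^{-\lambda d_t}&=1-F(\lambda)p_t+O(h_t),&&\text{if }s>1,\label{eq:up}\\
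ap_te^{-\mu}+(1-ap_t)e^{\mu d_t}&=1-G(\mu)p_t+O(h_t),&&\text{if }s<-1,\label{eq:down}\\
\max_{z\in\{\lambda,\mu\}}\left(ae^{-z}+be^{z}\right)&<1,&&\text{if }|s|\le1,\label{eq:mid}
\end{align}
where
\[
F(z)\triangleq cz-b(e^z-1),\qquad G(z)\triangleq a(1-e^{-z})-cz.
\]
The inequality in \eqref{eq:mid} holds because $ae^{-z}+be^z$ is strictly convex and equals $1$ at $z=0$ and at $z=\log\gamma$.

We check that $F(\lambda)$ and $G(\mu)$ are at least $\Lambda$. First, $F(\lambda)=I_b(c)$. If $\mu=\log(a/c)$, then $G(\mu)=I_a(c)$. Otherwise $\mu=\lambda$ and $c<\sqrt{ab}$. In that case
\[
(G-F)'(z)=ae^{-z}+be^z-2c\ge2\sqrt{ab}-2c>0,
\]
and $F(0)=G(0)$, so $G(\mu)\ge F(\lambda)$.

Since $p_t\to0$, all three ratios are at most $1-\Lambda p_t+O(h_t)$ for large $t$. Markov's inequality and iteration give, for a constant $K>0$,
\begin{equation}\label{eq:lyap}
e^{-\lambda}\pi_t\le\bE V(S_t)\le\exp\Big(-\Lambda M_t+K\sum_{i\le t}h_i+O(1)\Big).
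\end{equation}
Finally, $\sum_{i\le t}h_i=o(M_t)$ by \eqref{eq:mismatch} and $p_t\to0$. This proves the bound.

\subsubsection{Upper Bound: all $\rho\ge0$}\label{sec:upper}

We first observe that a recent visit to $(-\infty,1]$ is almost as good as being there at time $t$.

\begin{lemma}\label{lem:stay}
For $0\le m\le t$,
\[
\pi_t\ge b^{3+M_t-M_m}\,\pr\Big(\min_{m\le v\le t}S_v\le1\Big).
\]
\end{lemma}

\begin{proof}
Condition on the history up to the first $v\in[m,t]$ with $S_v\le1$. If players $v+1,\ldots,t$ all announce $2$, the chain only decreases. At most three of these steps start in $[-1,1]$, and each of those has probability $b$. Any other step $i$ has probability $1-ap_i$, which is at least $b^{p_i}$ by convexity of $p\mapsto b^p$.
\end{proof}

Now assume only that $\|\calQ_t\|/M_t\to\rho$. By \eqref{eq:d} and $q_t\to0$, we have $D_t\triangleq\sum_{i\le t}d_i=(c+o(1))M_t$. Fix $x\in(0,1)$ and $r\in\{a,b\}$ such that
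\[
\text{either}\quad r=a\text{ and }x<c,\qquad\text{or}\quad r=b\text{ and }x>c.
\]
We will show that
\begin{equation}\label{eq:goal}
\pi_t\ge e^{-(I_r(x)+o(1))M_t}.
\end{equation}
This suffices. If $b<c<a$, let $x\to c$ for each choice of $r$. If $c\ge a$, take $r=a$ and $x\uparrow a$, and if $c\le b$, take $r=b$ and $x\downarrow b$. In the last two cases $I_r(x)\to0$.

\medskip
\noindent\emph{Changing the measure.} Let $\xi_i$ indicate that player $i$ is a revealer whose signal is $1$ (if $r=a$) or $2$ (if $r=b$). Then $\pr(\xi_i=1)=rp_i$. Define
\[
T_t\triangleq\sum_{i\le t}\big[(1-\xi_i)d_i-\xi_i\big],\qquad
\ell_i\triangleq\xi_i\log\frac xr+(1-\xi_i)\log\frac{1-xp_i}{1-rp_i},\qquad L_t\triangleq\sum_{i\le t}\ell_i.
\]
If $r=a$, the chain $S$ has the increments of $-T$ while it is below $-1$. If $r=b$, it has the increments of $T$ while it is above $1$. Let $\tilde\pr$ be the product measure obtained by reweighting the law of player $i$'s signal and type by $e^{\ell_i}$. Under $\tilde\pr$, the $\xi_i$ are independent with means $xp_i$, and $\tilde\bE\ell_i=I_r(x)p_i+O(p_i^2)$.

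Kolmogorov's strong law \cite[Ch.~IV, \S3]{Shi} states that if the $Y_i$ are independent, $M_i\uparrow\infty$ and $\sum_i\operatorname{Var}(Y_i)/M_i^2<\infty$, then $\sum_{i\le t}(Y_i-\bE Y_i)=o(M_t)$ almost surely. It applies whenever $\operatorname{Var}(Y_i)=O(p_i)$, because $p_i/M_i^2\le1/M_{i-1}-1/M_i$ once $M_{i-1}>0$. The summands of $T_t$ and $L_t$ are uniformly bounded functions of $\xi_i$, so they have such variances. Hence, $\tilde\pr$-almost surely,
\begin{equation}\label{eq:slln}
T_t/M_t\to c-x,\qquad L_t/M_t\to I_r(x).
\end{equation}

\noindent\emph{Late visits under the new measure.} Fix $\eta\in(0,1)$. Let $A_t$ be the event that $S_v\le1$ for some $v\le t$ with $M_v\ge(1-\eta)M_t$. We claim that
\begin{equation}\label{eq:claim}
\liminf_{t\to\infty}\tilde\pr(A_t)>0.
\end{equation}

Suppose first that $r=a$. Then $T_t\to+\infty$ almost surely, so $T$ attains its minimum over $t\ge2$. Hence there is a deterministic $k\ge2$ such that the event $\{T_t\ge T_k\text{ for all }t\ge k\}$ has positive probability. This event is independent of $\{X_1=\cdots=X_k=2\}$, which also has positive probability and forces $S_k\le-2$. When both occur, induction gives $S_t=S_k-(T_t-T_k)\le-2$ for all $t\ge k$. This proves \eqref{eq:claim}.

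Suppose next that $r=b$. Let $v$ be the last time in $[0,t]$ with $S_v\le1$. If $v<t$, then $S_{v+1}\le2$ and $T_{v+1}\ge T_v-1$, so
\[
1<S_t=S_{v+1}+T_t-T_{v+1}\le3+T_t-T_v.
\]
Thus $T_v-T_t\le2$, and this also holds if $v=t$. Since $M_t\uparrow\infty$, \eqref{eq:slln} implies that $\max_{i\le t}|T_i-(c-x)M_i|=o(M_t)$. Therefore, almost surely,
\begin{equation}\label{eq:gap}
2\ge T_v-T_t\ge(x-c)(M_t-M_v)-o(M_t).
\end{equation}
So $M_t-M_v=o(M_t)$, and $A_t$ occurs for all large $t$. Again \eqref{eq:claim} follows.

\medskip
\noindent\emph{Returning to the true measure.} The event $A_t$ depends only on the first $t$ players, so
\[
\pr(A_t)=\tilde\bE\big[e^{-L_t}\mathbf 1_{A_t}\big]\ge e^{-(I_r(x)+\eta)M_t}\;\tilde\pr\big(A_t\cap\{L_t\le(I_r(x)+\eta)M_t\}\big).
\]
By \eqref{eq:slln} and \eqref{eq:claim}, the last probability is bounded away from zero for large $t$. Lemma~\ref{lem:stay} gives $\pi_t\ge b^{3+\eta M_t}\pr(A_t)$. Since $\eta$ is arbitrary, \eqref{eq:goal} follows, and Theorem~\ref{thm:general} is proved. \qed

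\subsection{Additional Proofs}

In this subsection $\calP=\calP^\star$, so $M_t=C^\star\log t+O(1)$. By \eqref{eq:error}, it is enough to estimate $\pi_t$.

\subsubsection{Proof of Theorem~\ref{thm:sums}(a)}

By \eqref{eq:d}, $\liminf_tD_t/M_t\le b$. Fix $b<y<x<1$, and use the construction of Section~\ref{sec:upper} with $r=b$. The sequence $yM_t-D_t$ is unbounded above, so it equals its running maximum for infinitely many $t$. For these $t$,
\[
D_t-D_v\le y(M_t-M_v)\qquad\text{for all }v\le t.
\]
The strong law gives $\sum_{i\le t}\xi_i=xM_t+o(M_t)$ almost surely under $\tilde\pr$. Since $T_v-T_t\ge\sum_{v<i\le t}\xi_i-(D_t-D_v)$, we obtain \eqref{eq:gap} along these times, with $y$ in place of $c$. The rest of that argument does not use the hypothesis on $\calQ$, so \eqref{eq:goal} holds along the same times. Hence $\sE(\calP^\star,\calQ)\le C^\star I_b(x)$, and we let $x\downarrow b$. \qed

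\subsubsection{Proof of Theorem~\ref{thm:sums}(b)}

We concentrate $\calQ$ in rare bursts. Let $n_j=2^{j^2}$. For all large $j$, put
\[
q_t=2^{-t}+\rho\,\frac{M_{n_{j+1}}-M_{n_j}}{n_j}\qquad\text{for }n_j<t\le2n_j,
\]
and put $q_t=2^{-t}$ at all other times. Since $M_{n_j}=\Theta(j^2)$ and $M_{n_{j+1}}-M_{n_j}=O(j)$, we have $q_t\to0$ and $\|\calQ_t\|/M_t\to\rho$.

Take $j$ large and write $n=n_{j+1}$. The sum of $d_t$ over $(2n_j,n]$ is at most $1$. Suppose that $S_{2n_j}\le1$. Then $S_{n/2}\le3$, because the chain enters $(1,\infty)$ at height at most $2$ and rises there only by the steps $d_t$.

The number of revealers with signal $2$ in $(n/2,n]$ is independent of the past. As $j\to\infty$, it converges in law to a Poisson variable of mean $bC^\star\log2$. It is therefore at least $3$ with probability at least some constant $w>0$. In that case the chain visits $(-\infty,1]$ during $[n/2,n]$, since otherwise $1<S_n\le3+1-3$. Lemma~\ref{lem:stay}, with $m=n/2$ and $t=2n$, now gives
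\[
\pi_{2n_{j+1}}\ge w\,b^{3+C^\star\log4}\,\pi_{2n_j}.
\]
The same lemma with $m=0$ shows that every $\pi_t$ is positive. Hence $\pi_{2n_j}\ge e^{-O(j)}$, while $\log(2n_j)=\Theta(j^2)$. Thus $\sE(\calP^\star,\calQ)=0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sums}(c)}

We add very rare bursts to the matched sequence. Let $n_j=2^{j!}$. For all large $j$, put
\[
q_t=p_t+(\rho-1)\frac{M_{n_j}}{n_j}\qquad\text{for }n_j<t\le2n_j,
\]
and put $q_t=p_t$ at all other times. Then $q_t\to0$. Since $\sum_{i<j}M_{n_i}=o(M_{n_j})$ and $M_{2n_j}\sim M_{n_j}$, we have $\limsup_t\|\calQ_t\|/M_t=\rho$.

Take $\lambda$, $V$ and $\Lambda>0$ from Section~\ref{sec:lower} for the mismatch factor $1$. The derivation of \eqref{eq:lyap} did not use \eqref{eq:mismatch}, so it applies with $h_i=|q_i-p_i|+p_i^2$.

Moreover, $W\triangleq\min\{V,1\}$ satisfies $\bE[W(S_t)\mid S_{t-1}=s]\le W(s)$ for large $t$. This is trivial for $s\le0$, and it follows from \eqref{eq:mid} for $0<s\le1$. For $s>1$, the left side of \eqref{eq:up} decreases in $q_t$. We have $q_t\ge p_t$, and at $q_t=p_t$ that side equals $1-\Lambda p_t+O(p_t^2)\le1$.

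Let $n_j\le t\le n_{j+1}$ with $j$ large. By the previous paragraph, $e^{-\lambda}\pi_t\le\bE W(S_t)\le\bE V(S_{n_j})$. Applying \eqref{eq:lyap} at time $n_j$ and at time $t$, respectively, we get
\[
\log\pi_t\le-(\Lambda-o(1))M_{n_j}\qquad\text{and}\qquad\log\pi_t\le-\Lambda M_t+K\rho M_{n_j}.
\]
Use the second bound if $M_{n_j}\le\Lambda M_t/(2K\rho)$, and the first otherwise. In both cases $-\log\pi_t$ is at least a fixed positive multiple of $M_t$. Thus $\sE(\calP^\star,\calQ)>0$. \qed

\section{Conclusion and Outlook}

Under multiplicative mismatch, the learning rate is governed by the smaller of two Poisson large deviation costs. One Lyapunov function and one change of measure are enough to prove this. Three questions remain.
\begin{enumerate}
\item Our lower bound on the error loses a factor $e^{o(M_t)}$. What is the exact order of $\mathsf P_{e,t}$ when $q_t=\rho p_t^\star$, in particular at the two thresholds?
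\item By Theorem~\ref{thm:sums}, the ratio of partial sums does not determine the learning rate. Is there a variational formula for arbitrary $\calQ$, including sequences that do not tend to zero?
\item With more than two states, does a minimum of several exponentials still give the sharp rate?
\end{enumerate}

\end{document}
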